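\documentclass[leqno,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\F}{\mathbf{F}}
\newcommand{\T}{\mathbf{T}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\Mn}{\mathbf{M}^n}
\newcommand{\Hn}{\mathbf{H}^n}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\RE}{Re}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\ran}{range}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\val}{val}

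\begin{document}

\title{Disk placement for the field of values}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A disk matrix is a square matrix whose field of values is a disk centered at the origin. Lewis and Overton observed that minimizing the numerical radius by feedback often produces one, and suggested, from a local dimension count, that $n$ parameters should suffice to reach an $n$-by-$n$ disk matrix. We prove global existence theorems, which closely parallel the classical theorems of pole placement. Every complex subspace of $n$-by-$n$ matrices of dimension $n+1$ contains a nonzero disk matrix. Every complex matrix can be made a disk matrix by changing its diagonal, almost always in at least $n!$ ways. Every controllable system yields a disk matrix under some state feedback. For almost all real or complex systems with $n$ states, $m\le n$ inputs and $p\le n$ outputs, static output feedback produces no disk matrix if $mp<n$, finitely many if $mp=n$, and every sufficiently large disk if $mp>n$. When $mp=n$, the number of complex solutions is at least the degree of a Grassmannian. Finally, for Gaussian systems, the feedback minimizing the numerical radius produces a disk matrix with positive probability if and only if $mp\ge n$.
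\end{abstract}

\section{Introduction: disk matrices and pole placement}

Applying a static output feedback $K$ to a linear system with $n$ states, $m$ inputs and $p$ outputs results in the iteration
\[
x_{k+1}=M(K)x_k,\qquad\mbox{where}\quad M(K)=A+BKC .
\]
Here $A$, $B$, $C$ and $K$ have sizes $n\times n$, $n\times m$, $p\times n$ and $m\times p$. The extent to which $K$ controls the \emph{spectrum} of $M(K)$ is the subject of three well-known theorems. Wonham \cite{wonham} showed that when $C=I$ and the pair $(A,B)$ is controllable, the characteristic polynomial can be assigned at will. Brockett and Byrnes \cite{bb} reached the same conclusion for generic complex systems with $mp=n$, and counted
\begin{equation}\label{schubert}
d(m,p)~=~(mp)!\,\prod_{j=0}^{p-1}\frac{j!}{(m+j)!}
\end{equation}
solutions. Wang \cite{wang92,wang96} reached it for generic real systems with $mp>n$. A companion result of Friedland \cite{friedland} says that a complex matrix can be given any spectrum by changing its diagonal, generically in $n!$ ways.

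Bounds on the transient behavior of the iteration come from a different object. A matrix $X$ in the space $\Mn$ of complex $n$-by-$n$ matrices has field of values and numerical radius
\[
W(X)=\{u^*Xu: u\in\C^n,\ \|u\|=1\},\qquad r(X)=\max\{|z|:z\in W(X)\},
\]
and its powers satisfy $\|X^k\|_2\le 2r(X)^k$ in the spectral norm. The function $r$ is a norm, and it can be minimized over the matrices $M(K)$ by semidefinite programming, because of the following result of Ando \cite{ando} and Mathias \cite{mathias}. We write $\Hn$ for the Hermitian matrices in $\Mn$.

\begin{thm}[Ando, Mathias]\label{sdp}
A matrix $X\in\Mn$ satisfies $r(X)\le1$ if and only if
\[
\begin{bmatrix}I+Z&X\\X^*&I-Z\end{bmatrix}\succeq0\quad\mbox{for some }Z\in\Hn .
\]
\end{thm}

Lewis and Overton \cite{lo} carried out this minimization for random systems. They found that the optimal matrix is often a \emph{disk matrix}, meaning that its field of values is a disk centered at zero (possibly of radius zero). To explain this, they showed that around certain of its points the set $\cA$ of disk matrices is a manifold of real codimension $2n$, relative to which $r$ is partly smooth, and they described $\cA$ completely when $n=3$. Counting parameters, they expected the family $M(K)$ to miss $\cA$ when $mp<n$ and to meet it when $mp\ge n$. Han and Lewis \cite{hl} pursued the phenomenon for the proximal mapping of $r$. Earlier characterizations of disk matrices are due to Tam and Yang \cite{ty} and Crouzeix \cite{crouzeix}.

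These results recognize disk matrices, parametrize them, or describe them locally. They do not show that a given affine family contains one. A parameter count cannot do so either: $\cA$ is a real semi-algebraic set, and such a set can easily miss an open set of affine subspaces of complementary dimension. We call the problem of finding a disk matrix in a given family \emph{disk placement}. Our aim is to show that each of the four theorems of the first paragraph has a counterpart for disk placement.

\begin{itemize}
\item Every complex subspace of $\Mn$ of dimension $n+1$ contains a nonzero disk matrix, and $n+1$ is the least such dimension. Every complex matrix becomes a disk matrix after a suitable change of its diagonal, almost always in at least $n!$ ways (Theorem \ref{subspace} and Corollary \ref{diagonal}).
\item Every controllable pair, real or complex, yields a disk matrix under some state feedback. If $\rank B\ge2$, then every sufficiently large disk can be obtained (Theorem \ref{state}).
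\item Suppose $m,p\le n$. For almost all real or complex systems, output feedback yields no disk matrix if $mp<n$, finitely many if $mp=n$, and every sufficiently large disk if $mp>n$. When $mp=n$ there are at least $d(m,p)$ solutions in the complex case, and at least one in the real case if $d(m,p)$ is odd (Theorem \ref{output}).
\end{itemize}
We also settle the threshold for the optimization problem: for Gaussian systems with $m,p\le n$, the optimal matrix is a disk matrix with positive probability exactly when $mp\ge n$ (Theorem \ref{optimal}).

The existence theorems share one mechanism. The set $\cA$ is the zero set of a continuous map $\psi\colon\Mn\to\C^n$ that scales in the same way as the coefficients of the characteristic polynomial. Moreover, $\psi$ differs from those coefficients by an amount that can be bounded \emph{without using the largest singular value}. In the feedback problems this difference is negligible at high gain, so topological arguments carry solvability over from one map to the other.

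We begin in Section \ref{examples} with some examples. Section \ref{equations} introduces the map $\psi$, and Section \ref{counting} bounds the dimension of $\cA$ for all $n$ and relates the number of disk matrices in a family to a topological degree. Sections \ref{subspaces}, \ref{state-section} and \ref{output-section} treat subspaces, state feedback and output feedback in turn. In Section \ref{optimal-section} we return to optimization.

\section{Examples of disk placement}\label{examples}

Two small cases show both the analogy with pole placement and its limits.

\subsection*{The two-by-two case}
A two-by-two matrix is a disk matrix exactly when it is nilpotent \cite{crouzeix}, so here disk placement is an instance of pole placement. If the off-diagonal entries $a,b\ne0$ are prescribed, then there are two completions to a disk matrix, with diagonal entries $\pm\sqrt{-ab}$. They need not be real when $a$ and $b$ are. If instead the first row $(a,b)$ is prescribed, with $b\neq0$, then we have a controllable system with one input, and the only completion is
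\[
\begin{bmatrix}a&b\\-a^2/b&-a\end{bmatrix}.
\]

\subsection*{The three-by-three case}
For $n=3$, neither the disk matrices nor the nilpotent matrices contain the other class. By \cite{lo}, when $ad\ne0$ the matrix
\[
\begin{bmatrix}0&a&b\\0&c&d\\0&0&0\end{bmatrix}
\]
is a disk matrix if and only if $c(|a|^2+|d|^2)=-adb^*$, whereas it is nilpotent if and only if $c=0$. The disk condition is neither holomorphic nor invariant under similarity. Consider, however, the case $a=1$ and $b=d=t$, for large real $t$. The disk condition gives $c=-t^2/(1+t^2)$. Only one singular value grows with $t$, and the coefficients of the characteristic polynomial stay bounded although the matrix does not. Proposition \ref{comparison} shows that this behavior is general.

\subsection*{Random feedback problems}
The experiment in \cite[Table 1]{lo} uses real Gaussian systems with $n=5$ and $1\le m,p\le5$. Since $d(1,5)=d(5,1)=1$, our results apply to every entry. If $mp<5$, then almost surely no feedback gives a disk matrix. If $mp\ge5$, then almost surely some feedback does, and the optimal feedback does with positive probability. This includes the cases $(m,p)=(2,3)$ and $(3,2)$, for which no disk matrix appeared in a thousand trials.

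\section{Equations for disk matrices}\label{equations}

Throughout, $n\ge2$, the field $\F$ is $\R$ or $\C$, and $\Mn(\F)$ is the space of $n$-by-$n$ matrices over $\F$, with inner product $\ip{X}{Y}=\RE\tr(X^*Y)$. The singular values of $X$ are $\sigma_1(X)\ge\sigma_2(X)\ge\cdots$, extended by zeros. We denote the unit circle by $\T$, the closed unit disk by $\D$, and the standard unit vectors by $e_i$. ``Almost all'' refers to Lebesgue measure. We use the basic properties of semi-algebraic dimension \cite{bcr} and of the Brouwer degree \cite{deimling}.

Let $\Phi(X)=\frac12(X+X^*)$. The convex set $W(X)$ has support function $w\mapsto\lambda_{\max}\big(\Phi(w^*X)\big)$ on $\T$ \cite{kippenhahn}. Hence the matrix
\begin{equation}\label{slack}
r(X)I-\Phi(w^*X)
\end{equation}
is positive semidefinite for all $w\in\T$ and singular for some $w$. It is singular for all $w$ if and only if $X\in\cA$. In particular, $\cA$ is closed, semi-algebraic, and invariant under multiplication by complex scalars.

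Define numbers $\chi_{ij}(X)$ by the expansion
\[
\det(I+sX+tX^*)~=~\sum_{i,j\ge0}\chi_{ij}(X)\,s^it^j ,
\]
so that $\chi_{ij}=0$ when $i+j>n$. The numbers $\chi_k=\chi_{k0}$ are, up to sign, the coefficients of the characteristic polynomial. We compare the map $\chi=(\chi_1,\ldots,\chi_n)$ with the map $\psi=(\psi_1,\ldots,\psi_n)$ defined by $\psi(0)=0$ and
\begin{equation}\label{psi}
\psi_k(X)~=~\sum_{j\ge0}\frac{\chi_{k+j,j}(X)}{\big(2r(X)\big)^{2j}}\qquad(X\ne0).
\end{equation}
The next proof treats the determinant of (\ref{slack}) as a trigonometric polynomial, a device familiar from \cite{ty,lo}.

\begin{prop}[Disk equations]\label{zero-set}
The map $\psi$ is continuous, sends $\Mn(\F)$ into $\F^n$, and satisfies
\begin{equation}\label{homogeneous}
\psi_k(\lambda X)=\lambda^k\psi_k(X)\qquad(\lambda\in\C).
\end{equation}
A matrix $X$ is a disk matrix if and only if $\psi(X)=0$.
\end{prop}

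\begin{proof}
We have $\chi_{ij}(\lambda X)=\lambda^i(\lambda^*)^j\chi_{ij}(X)$ and $r(\lambda X)=|\lambda|r(X)$, which gives (\ref{homogeneous}). Continuity is clear away from zero, and follows at zero from (\ref{homogeneous}). If $X$ is real then so is each $\chi_{ij}(X)$.

For $X\ne0$, put $\rho=r(X)$, and substitute $s=-w^*/(2\rho)$ and $t=-w/(2\rho)$. We find that the coefficient of $w^{-k}$ in the real trigonometric polynomial $\det\big(\rho I-\Phi(w^*X)\big)$ is
\begin{equation}\label{fourier}
(-2)^{-k}\rho^{\,n-k}\psi_k(X)\qquad(k=1,\ldots,n).
\end{equation}
This polynomial has degree at most $n$, so it is constant if and only if $\psi(X)=0$. Since it has a zero on $\T$, it is constant if and only if it vanishes identically, that is, if and only if $X\in\cA$.
\end{proof}

For $k=n-1$ and $k=n$, only the first term of (\ref{psi}) is present. We recover the known fact that zero is a multiple eigenvalue of every disk matrix \cite{crouzeix}. For the other components we have the following estimate, in terms of the quantity
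\[
\mu(X)~=~\prod_{i=2}^n\big(1+\sigma_i(X)\big).
\]

\begin{prop}[Comparison with the characteristic polynomial]\label{comparison}
Every matrix $X\in\Mn$ satisfies
\[
\|\psi(X)-\chi(X)\|~\le~3^n\mu(X).
\]
\end{prop}

\begin{proof}
Assume $X\ne0$. Expanding $\det(I+sX+tX^*)$ by multilinearity in the columns produces $3^n$ determinants. Each one contributing to $\chi_{ij}$ has $i$ columns from $X$, $j$ columns from $X^*$, and the rest from $I$. Its modulus is at most the product of the volumes spanned by these three groups of columns, and hence at most $(\sigma_1\cdots\sigma_i)(\sigma_1\cdots\sigma_j)$. Now $2r(X)\ge\sigma_1$. Therefore each determinant contributing to a term of (\ref{psi}) with $j\ge1$ contributes at most
\[
\frac{(\sigma_1\cdots\sigma_{k+j})(\sigma_1\cdots\sigma_j)}{\sigma_1^{2j}}~\le~\sigma_2\cdots\sigma_{k+1}~\le~\mu(X)
\]
in modulus. The term with $j=0$ is $\chi_k(X)$, so summing gives the result.
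\end{proof}

We will often use the following consequence of Weyl's inequalities:
\begin{equation}\label{rank-one}
\mu(X+Y)\le(1+\|X\|_2)^{n-1}\quad\mbox{whenever }\rank Y\le1 .
\end{equation}

\begin{cor}[From poles to disks]\label{transfer}
Consider a continuous map $X\colon\F^n\to\Mn(\F)$ such that
\[
\frac{\|\chi(X(y))\|}{\mu(X(y))}\to\infty\quad\mbox{as }\|y\|\to\infty .
\]
Then $\chi\circ X$ and $\psi\circ X$ are proper maps from $\F^n$ to itself with the same degree. If that degree is nonzero, then $X(y)$ is a disk matrix for some $y$.
\end{cor}

\begin{proof}
By Proposition \ref{comparison}, for all large $y$, every convex combination of $\chi(X(y))$ and $\psi(X(y))$ has norm at least $\frac12\|\chi(X(y))\|$. This bound tends to infinity, since $\mu\ge1$. The straight-line homotopy is therefore proper. A proper map of nonzero degree is onto, so the last claim follows from Proposition \ref{zero-set}.
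\end{proof}

\section{Counting disk matrices}\label{counting}

To turn a degree into a number of distinct solutions, and to prove nonexistence when there are too few parameters, we need to control all of $\cA$, including the points where it may fail to be a manifold. We start from a rectangular version of the Ando--Crouzeix parametrization \cite{ando,crouzeix}. It is a special case of the matrix Fej\'er--Riesz theorem. We include a proof because we need it over both fields.

\begin{lem}\label{factor}
Consider a matrix $X\in\Mn(\F)$ with $r(X)=1$. For some $s\le n$ there exist $s$-by-$n$ matrices $P$ and $Q$ over $\F$, with $\rank P=s$, such that
\begin{equation}\label{PQ}
P^*P+Q^*Q=I\quad\mbox{and}\quad X=2P^*Q .
\end{equation}
Any matrices satisfying (\ref{PQ}) also satisfy
\begin{equation}\label{square}
I-\Phi(w^*X)=(wP-Q)^*(wP-Q)\qquad(w\in\T).
\end{equation}
The matrix $X$ is a disk matrix if and only if $s<n$.
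\end{lem}

\begin{proof}
The matrices $Z$ in Theorem \ref{sdp} form a nonempty compact convex set. If $X$ is real, then this set is closed under conjugation, so it contains real matrices. Among its elements with entries in $\F$, choose one of largest trace, and factor
\[
\frac12\begin{bmatrix}I+Z&X\\X^*&I-Z\end{bmatrix}=\begin{bmatrix}P&Q\end{bmatrix}^*\begin{bmatrix}P&Q\end{bmatrix},
\]
where $[P~~Q]$ has $s$ linearly independent rows. Then (\ref{PQ}) holds.

Suppose $\rank P<s$. After multiplying on the left by a unitary matrix over $\F$, we may assume that the last row of $[P~~Q]$ is $[0~~q]$, with $q\ne0$. Replacing it by $[q~~0]$ preserves (\ref{PQ}) and increases the trace of $Z=2P^*P-I$, a contradiction. Thus $s=\rank P\le n$.

Equation (\ref{square}) follows by expanding. If $s<n$, then its right-hand side is singular for all $w$. If $s=n$, then $P$ is invertible, so it is singular for at most $n$ values of $w$.
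\end{proof}

Denote by $\cV_s$ the set of pairs of $s$-by-$n$ matrices over $\F$ satisfying $P^*P+Q^*Q=I$. It is a Stiefel manifold, or is empty. Given any two $(n-1)$-by-$n$ matrices $P$ and $Q$, let $g(w)$ be the vector of signed maximal minors of $wP-Q$, so that $(wP-Q)g(w)=0$. We call the pair \emph{regular} if the $n$ components of $g$ form a basis for the polynomials of degree less than $n$. We call $X\in\Mn(\F)$ a \emph{regular disk matrix} if it is a positive multiple of $P^*Q$ for some regular pair in $\cV_{n-1}$.

For a regular pair, $g(w)$ never vanishes, so by (\ref{square}) it spans the eigenspace for the largest eigenvalue of $\Phi(w^*X)$. Regular disk matrices therefore satisfy the hypothesis of the partial smoothness theorem of \cite{lo}. In the language of \cite{hl}, they are strongly certified.

In the rest of this section, $\beta\in\{1,2\}$ denotes the real dimension of $\F$.

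\begin{prop}[Dimension of the set of disk matrices]\label{dimension}
The set $\cA\cap\Mn(\F)$ has real dimension at most $\beta(n^2-n)$. The regular disk matrices are dense in it, and its other elements form a set of dimension strictly less than $\beta(n^2-n)$.
\end{prop}

\begin{proof}
The Hermitian $k$-by-$k$ matrices over $\F$ have real dimension $\eta(k)=k+\beta k(k-1)/2$. When nonempty, $\cV_s$ has dimension $2\beta sn-\eta(n)$. The unitary group of $\F^s$ has dimension $\beta s^2-\eta(s)$. It acts by left multiplication, preserving $P^*Q$, and the action is free on the pairs for which $[P~~Q]$ has independent rows. The matrices $2P^*Q$ arising from such pairs thus form a semi-algebraic set of dimension at most
\[
\delta(s)~=~\beta n^2-\beta(n-s)^2-\eta(n)+\eta(s).
\]
This function is strictly increasing for $0\le s\le n$, and $\delta(n-1)=\beta(n^2-n)-1$. Allowing one more dimension for the radius, Lemma \ref{factor} gives the first claim.

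Regularity of a pair is the nonvanishing of a polynomial in its entries, and it holds for $P=[I~~0]$ and $Q=[0~~I]$. Regular pairs are therefore dense among all pairs. Regularity is also preserved when we multiply $P$ and $Q$ on the right by an invertible matrix $R$, since $g$ then becomes $(\det R)R^{-1}g$. Taking $R=(P^*P+Q^*Q)^{-1/2}$ shows that the regular pairs in $\cV_{n-1}$ are dense in $\cV_{n-1}$. Every disk matrix of radius one arises from $\cV_{n-1}$, by appending zero rows in Lemma \ref{factor}, so the density claim follows.

Finally, the pairs in $\cV_{n-1}$ that are not regular form a nowhere dense semi-algebraic subset, invariant under the unitary group. Those with independent rows therefore give a set of matrices of dimension less than $\delta(n-1)$. So do the pairs with $s<n-1$, and this proves the last claim.
\end{proof}

Combined with the local result of \cite{lo}, this shows that for every $n$ the set $\cA$ is the closure of a manifold of real codimension $2n$ in $\Mn$. That was proved in \cite{lo} for $n=3$.

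\begin{prop}[Generic intersections]\label{count}
Let $\cL$ be an $\F$-linear subspace of $\Mn(\F)$. For almost all $A\in\Mn(\F)$, the following hold.
\begin{enumerate}
\item[{\rm(i)}] If $\dim_\F\cL<n$, then $A+\cL$ contains no disk matrix.
\item[{\rm(ii)}] If $\dim_\F\cL=n$, then $A+\cL$ contains finitely many disk matrices, and the map $\psi\colon A+\cL\to\F^n$ has local degree $\pm1$ at each.
\end{enumerate}
\end{prop}

\begin{proof}
In case (i), the image of $\cA\cap\Mn(\F)$ in the quotient space $\Mn(\F)/\cL$ has measure zero, by Proposition \ref{dimension}. In case (ii), the same argument allows us to assume that every disk matrix in $A+\cL$ is regular.

Since $\psi$ need not be smooth, we first treat the radius as a separate variable. Let $\cT$ be the space of real-valued trigonometric polynomials $\sum_{|k|\le n}c_kw^k$ with coefficients in $\F$. It has real dimension $\beta n+1$. Define a polynomial map $q\colon\Mn(\F)\times\R\to\cT$ by
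\[
q(X,\rho)(w)=\det\big(\rho I-\Phi(w^*X)\big).
\]
We claim that the derivative of $q$ at $(X,r(X))$ is onto whenever $X$ is a regular disk matrix. By scaling, assume $r(X)=1$. Equation (\ref{square}) shows that the adjugate of $I-\Phi(w^*X)$ is $g(w)g(w)^*$. The derivative in the direction $(Y,0)$ is therefore
\[
-\RE\big(w^*g(w)^*Yg(w)\big).
\]
By regularity, $g(w)=G\,(1,w,\ldots,w^{n-1})^T$ for an invertible matrix $G$ over $\F$. The expression above is thus $-\RE\sum_{i,j}(G^*YG)_{ij}w^{j-i-1}$. The matrix $G^*YG$ is arbitrary and the exponents include $0,-1,\ldots,-n$, so the claim follows.

The zeros of $q$ at which the derivative is onto form a manifold of dimension $\beta(n^2-n)$. Project this manifold to $\Mn(\F)/\cL$, which has the same dimension. By Sard's theorem, $A+\cL$ is a regular value for almost all $A$. For such $A$, and any disk matrix $\hat X\in A+\cL$, the derivative of $q$ at $(\hat X,r(\hat X))$ is one-to-one on $\cL\times\R$. Hence $X\mapsto q(X,r(X))$ is one-to-one on a neighborhood of $\hat X$ in $A+\cL$.

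The trigonometric polynomial $q(X,r(X))$ always has minimum value zero, so it is determined by the coefficients (\ref{fourier}). Consequently the continuous map
\[
X\mapsto\big(r(X)^{n-k}\psi_k(X)\big)_{k=1}^n
\]
from $A+\cL$ to $\F^n$ is one-to-one near $\hat X$. By invariance of domain it is a local homeomorphism, so $\hat X$ is an isolated zero with local degree $\pm1$. Deforming the positive factors $r(X)^{n-k}$ to $1$ changes neither the zeros nor the local degree. Lastly, a discrete semi-algebraic set is finite.
\end{proof}

\section{Subspaces and diagonal perturbations}\label{subspaces}

Our first existence theorem uses only the symmetry (\ref{homogeneous}). We need a standard fact, a form of the Borsuk--Ulam theorem for the circle group.

\begin{lem}\label{degree}
Suppose that a continuous map $f\colon\C^n\to\C^n$ vanishes only at zero and satisfies $f_k(\lambda y)=\lambda^kf_k(y)$ for all $\lambda\in\C$ and $k=1,\ldots,n$. Then its degree at zero is $n!$.
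\end{lem}

\begin{proof}
Such maps correspond to nowhere vanishing sections of the vector bundle $\mathcal O(1)\oplus\cdots\oplus\mathcal O(n)$ over the projective space $\C\mathbf P^{n-1}$. The bundle has real rank $2n$, while $\C\mathbf P^{n-1}\times[0,1]$ has dimension $2n-1$. By general position, any two nowhere vanishing sections are homotopic through nowhere vanishing sections. Hence $f$ has the same degree as the map $y\mapsto(y_1,y_2^2,\ldots,y_n^n)$, namely $n!$.
\end{proof}

\begin{thm}[Disk matrices in subspaces]\label{subspace}
Let $\cL$ be a complex subspace of $\Mn$.
\begin{enumerate}
\item[{\rm(i)}] Suppose that $\dim_\C\cL=n$ and that $\cL$ contains no nonzero disk matrix. Then $A+\cL$ contains a disk matrix for every $A\in\Mn$. For almost all $A$, the number of disk matrices in $A+\cL$ is finite and at least $n!$.
\item[{\rm(ii)}] If $\dim_\C\cL>n$, then $\cL$ contains a nonzero disk matrix.
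\end{enumerate}
\end{thm}

\begin{proof}
For (i), consider the maps $Y\mapsto\psi(tA+Y)$ on $\cL$, for $0\le t\le1$. Their zeros are uniformly bounded. Otherwise there would be disk matrices $t_iA+Y_i$ with $\|Y_i\|\to\infty$, and any limit point of $(t_iA+Y_i)/\|Y_i\|$ would be a nonzero disk matrix in $\cL$. On a large ball, all these maps therefore have the same degree. By Lemma \ref{degree}, applied when $t=0$, this degree is $n!$. Taking $t=1$ proves existence, and Proposition \ref{count} gives the count.

For (ii), choose an $n$-dimensional subspace $\cL_0\subset\cL$ and a matrix $A\in\cL\setminus\cL_0$. If $\cL_0$ contains no nonzero disk matrix, then by (i) there is a disk matrix in $A+\cL_0$, and it is nonzero.
\end{proof}

The field of values of a diagonal matrix is the convex hull of finitely many points, so the only diagonal disk matrix is zero. The bound in part (ii) is therefore sharp. From part (i) we obtain the analogue of Friedland's theorem \cite{friedland}, a theorem for which Alexander \cite{alexander} gave a proof by degree theory.

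\begin{cor}[Disk placement by diagonal perturbation]\label{diagonal}
For every $A\in\Mn$ there is a complex diagonal matrix $D$ such that $A+D$ is a disk matrix. For almost all $A$, the number of such matrices $D$ is finite and at least $n!$.
\end{cor}

The example in Section \ref{examples} shows that we cannot require $D$ to be real when $A$ is real. Part (ii) also fails for real subspaces, as the real symmetric matrices show. It does have the following consequence for them.

\begin{cor}[Circular sections]\label{dvoretzky}
Every real subspace of $\Hn$ of dimension $n+1$ contains matrices $H_1$ and $H_2$ such that
\[
\lambda_{\max}(aH_1+bH_2)=\|aH_1+bH_2\|_2=\sqrt{a^2+b^2}\quad\mbox{for all }a,b\in\R .
\]
\end{cor}

\begin{proof}
The complex span of the subspace has complex dimension $n+1$, so it contains a disk matrix $X=H_1+iH_2$ of radius one. For $w=a+ib\in\T$ we have $\Phi(w^*X)=aH_1+bH_2$. Both this matrix and its negative therefore have largest eigenvalue one.
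\end{proof}

Diagonal matrices again show that dimension $n$ does not suffice. Corollary \ref{dvoretzky} is an exact planar version of Dvoretzky's theorem. The use of rotational symmetry to find exactly round planar sections goes back to Gromov and Milman, in the setting of homogeneous polynomials: see \cite{milman,dk}.

\section{State feedback}\label{state-section}

Theorem \ref{subspace}(i) does not apply to feedback problems, because the subspace of matrices $BKC$ typically contains nilpotent matrices of rank one, and these are disk matrices. We turn instead to Proposition \ref{comparison}. From now on, the system and the feedback have entries in the same field $\F$.

We first give a condition under which both the center and the radius of the disk can be prescribed. For a feedback $K$ and vectors $u\in\F^m$ and $v\in\F^p$, write $b=Bu$ and $c=C^Tv$, and consider the vector of Markov parameters
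\[
\Theta(K,u,v)~=~\big(c^TM(K)^jb\big)_{j=0}^{n-1}~\in~\F^n .
\]
We call $(K,u,v)$ a \emph{regular zero} of $\Theta$ if $\Theta$ vanishes there, its derivative there is onto, and both $b$ and $c$ are nonzero. This is a state-space version of the dependent compensators around which Wang \cite{wang92,wang96} and Rosenthal, Schumacher and Willems \cite{rsw} linearize the pole placement problem.

\begin{prop}[High gain]\label{high-gain}
Suppose that $\Theta$ has a regular zero. Then for each $\gamma\in\F$ and all sufficiently large $\rho$, some feedback $K$ satisfies $W\big(M(K)\big)=\gamma+\rho\D$.
\end{prop}

\begin{proof}
For $y=(K,u,v)$ and $t\ge0$, define
\[
X(y,t)~=~M(K+tuv^T)-\gamma I~=~M(K)-\gamma I+t\,bc^T .
\]
The characteristic polynomial of this matrix is
\[
\det\big((z+\gamma)I-M(K)\big)-tN_y(z+\gamma),\quad\mbox{where}\quad N_y(z)=c^T\adj\big(zI-M(K)\big)b .
\]
Hence $\chi(X(y,t))=\chi(X(y,0))+t\ell(y)$, where, up to signs, $\ell(y)$ lists the coefficients of $N_y(z+\gamma)$. For large $z$ we have
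\[
N_y(z)=\det\big(zI-M(K)\big)\sum_{j\ge0}\big(c^TM(K)^jb\big)z^{-j-1},
\]
so the coefficients of $N_y$ are obtained from $\Theta(y)$ by a unit triangular matrix depending smoothly on $y$. Thus, at the regular zero, $\ell$ vanishes and its derivative is onto.

By the implicit function theorem, there is a continuous map $x\mapsto y(x)$, defined on a ball $\{x\in\F^n:\|x\|\le\epsilon\}$, such that $\ell(y(x))=x$ and the corresponding vectors $b$ and $c$ are nonzero. The continuous function $a(x)=r(bc^T)$ takes values in some interval $[a_1,a_2]$ with $a_1>0$. Define continuous functions $E$ and $E_0$ by
\[
\psi\big(X(y(x),t)\big)=tx+E(x,t),\qquad r\big(X(y(x),t)\big)=ta(x)+E_0(x,t).
\]
There is a constant $\kappa>0$ bounding both $\|E\|$ and $|E_0|$ for all $\|x\|\le\epsilon$ and all $t\ge0$. For $E$ this follows from Proposition \ref{comparison} and inequality (\ref{rank-one}), and for $E_0$ from the triangle inequality.

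Now suppose $\rho\ge\kappa+\kappa a_2/\epsilon$. The continuous map
\[
(x,t)\mapsto\Big(-\frac{E(x,t)}{t}\,,\ \frac{\rho-E_0(x,t)}{a(x)}\Big)
\]
sends the compact convex set
\[
\Big\{(x,t):\|x\|\le\epsilon,\ \ \frac{\rho-\kappa}{a_2}\le t\le\frac{\rho+\kappa}{a_1}\Big\}
\]
into itself. By Brouwer's theorem it has a fixed point. There $\psi=0$ and $r=\rho$, so $X(y(x),t)$ has field of values $\rho\D$, as required.
\end{proof}

We recall three standard facts about controllable pairs $(A,B)$ over $\F$ \cite{sontag}. First, controllability is equivalent to the Hautus condition that $[zI-A~~B]$ has rank $n$ for all $z\in\C$. Secondly, Heymann's lemma \cite{heymann} provides a feedback $K$ and a vector $b\in\ran B$ such that $(A+BK,b)$ is controllable. Thirdly, for a controllable single-input pair $(A,b)$, the map $y\mapsto\chi(A+by^T)$ is an affine bijection of $\F^n$.

\begin{thm}[Disk placement by state feedback]\label{state}
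Let $(A,B)$ be any controllable pair over $\F$, and let $\gamma\in\F$. Then there is a feedback $K$ over $\F$ such that
\[
W(A+BK)=\gamma+\rho\D
\]
for some $\rho\ge0$. If $\rank B\ge2$, then such a feedback exists for every sufficiently large $\rho$.
\end{thm}

\begin{proof}
For the first claim, replace $A$ by $A-\gamma I$, which preserves controllability. By Heymann's lemma we may assume that $(A,b)$ is controllable for some $b\in\ran B$. Put $X(y)=A+by^T$. Then $\chi\circ X$ is an affine bijection, so it has degree $\pm1$, while $\mu\circ X$ is bounded, by (\ref{rank-one}). Corollary \ref{transfer} gives the claim.

For the second claim, we may assume that $B$ has $m\ge2$ linearly independent columns. We construct a regular zero of $\Theta$, with $C=I$. For each $z\in\C$, the Hautus condition shows that the subspace
\[
\cX(z)=\{x\in\C^n:(zI-A)x\in B\C^m\}
\]
has dimension $m$. This subspace is unchanged by feedback. The vectors $c$ satisfying $c^T\cX(z)=\{0\}$ for some $z$ lie in an algebraic set of complex dimension at most $n-m+1<n$. Choose $c\in\F^n$ outside this set, with $c^TB\ne0$. After a preliminary feedback we can suppose $c^TA=0$. The hyperplane $\cS=\{x:c^Tx=0\}$ is then invariant under $A$.

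The restriction of $A$ to $\cS$, with input space $\cS\cap\ran B$, is controllable. To check the Hautus condition, take $z\in\C$ and write any complex vector in $\cS$ as $(zI-A)x+Bu$. By adding an element of $\cX(z)$ to $x$ and adjusting $u$, we can arrange that $x\in\cS$, and then $Bu\in\cS$ too.

Now apply Heymann's lemma and single-input pole placement to this restricted system. We obtain a matrix $X=A+BK$ with $c^TX=0$, whose restriction to $\cS$ is invertible and has a cyclic vector $b\in\cS\cap\ran B$. All the numbers $c^TX^jb$ vanish. The vectors $Xb,\ldots,X^{n-1}b$ are linearly independent, so by perturbing $c$ we can change the last $n-1$ components of $\Theta$ arbitrarily. Perturbing $b$ along a vector in $\ran B$ outside $\cS$ changes the first component and no other. Hence the derivative of $\Theta$ is onto, and Proposition \ref{high-gain} applies.
\end{proof}

\section{Output feedback}\label{output-section}

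In this section and the next we assume $1\le m,p\le n$. For almost all systems the map $K\mapsto BKC$ is then one-to-one.

We begin with the critical case $mp=n$. The vector $\big(1,\chi(M(K))\big)$ is a linear function of the minors of $K$ of all sizes, including the empty minor $1$. These minors are the Pl\"ucker coordinates of the graph of $K$. The system is called \emph{nondegenerate} if this linear function vanishes at no point of the complex Grassmannian of $p$-dimensional subspaces of $\C^{m+p}$. We use the following result from \cite{bb}.

\begin{thm}[Brockett and Byrnes]\label{BB}
Suppose $mp=n$. All complex systems outside a proper algebraic subset are nondegenerate. For a nondegenerate system, the polynomial map $K\mapsto\chi(M(K))$ on the complex $m$-by-$p$ matrices is proper, with degree the number $d(m,p)$ in (\ref{schubert}).
\end{thm}

\begin{prop}\label{critical}
Consider any nondegenerate system over $\F$, with $mp=n$. The map $K\mapsto\psi(M(K))$ on the $m$-by-$p$ matrices over $\F$ is proper. Its degree equals $d(m,p)$ if $\F=\C$, and has the same parity as $d(m,p)$ if $\F=\R$.
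\end{prop}

\begin{proof}
By the Cauchy--Binet formula, the squared moduli of the minors of $K$ sum to $\det(I+K^*K)$. Nondegeneracy and the compactness of the Grassmannian therefore give a constant $\kappa_1>0$ such that
\[
\big\|\big(1,\chi(M(K))\big)\big\|~\ge~\kappa_1\prod_{i\ge1}\big(1+\sigma_i(K)^2\big)^{1/2}\quad\mbox{for all }K.
\]
On the other hand, $\sigma_i(M(K))\le\|A\|_2+\|B\|_2\|C\|_2\,\sigma_i(K)$, so for some constant $\kappa_2$ we have
\[
\mu(M(K))~\le~\kappa_2\prod_{i\ge2}\big(1+\sigma_i(K)^2\big)^{1/2}.
\]
The first product has an extra factor that tends to infinity with $\|K\|$. By Corollary \ref{transfer}, the maps $\psi\circ M$ and $\chi\circ M$ are proper and have the same degree over $\F$.

When $\F=\C$, this degree is $d(m,p)$. When $\F=\R$, choose a real regular value of the complex map $\chi\circ M$. One exists because the critical values lie in a proper algebraic subset of $\C^n$. Conjugation permutes its $d(m,p)$ preimages, so the number of real preimages, and hence the real degree, has the parity of $d(m,p)$.
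\end{proof}

When $mp>n$ we use high gain. The following lemma is essentially the key step in Wang's theorem \cite{wang92,wang96,rsw}. We prove it in the form that we need.

\begin{lem}\label{wang}
If $mp>n$, then for almost all systems over $\F$ the map $\Theta$ has a regular zero.
\end{lem}

\begin{proof}
Put $\nu=\lfloor n/m\rfloor$, so that $1\le\nu<p\le n$ and $m(\nu+1)>n$. We can find a zero of $\Theta$ by solving three linear systems in succession. First choose vectors $u_0,\ldots,u_\nu\in\F^m$ satisfying
\begin{equation}\label{first}
A^\nu Bu_0+A^{\nu-1}Bu_1+\cdots+Bu_\nu=0 .
\end{equation}
Set $x_1=Bu_0$ and $x_{j+1}=Ax_j+Bu_j$ for $1\le j\le\nu$, so that $x_{\nu+1}=0$. Then choose $K$ and $v$ satisfying
\begin{equation}\label{second}
KCx_j=u_j\quad\mbox{and}\quad v^TCx_j=0\qquad(j=1,\ldots,\nu).
\end{equation}
Since $M(K)x_j=x_{j+1}$, we have $\Theta(K,u_0,v)=0$.

Next we exhibit one system for which this zero is regular. Let $A$ be the Jordan block $J$, with $Je_1=0$ and $Je_i=e_{i-1}$ for $i>1$. Let $C$ have rows $e_1^T,\ldots,e_p^T$, and let $B$ have columns $e_{k_1},\ldots,e_{k_m}$, where
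\[
k_i=\min\{n,\ i(\nu+1)-1\}.
\]
Then $k_1=\nu$ and $k_m=n$, and the intervals $[k_i-\nu,k_i]$ cover $\{1,\ldots,n\}$. Hence the coefficient matrix in (\ref{first}) has rank $n$. Take $u_0=e_1$, the other vectors $u_j$ zero, $K=0$, and $v=e_{\nu+1}$. Then $x_j=e_{\nu+1-j}$ for $j\le\nu$, equations (\ref{first}) and (\ref{second}) hold, the vectors $Cx_1,\ldots,Cx_\nu$ are linearly independent, and $b=e_\nu$ and $c=e_{\nu+1}$.

The components of $\Theta$ are the coefficients of $z^{-1},\ldots,z^{-n}$ in the function $c^T(zI-M(K))^{-1}b$. Moreover, $e_i^T(zI-J)^{-1}e_k=z^{-(k-i+1)}$ for $i\le k$. Consider any $l\in\{1,\ldots,\nu\}$, and $k=k_i$ with $i\ge2$, so that $k>\nu$. The derivative of this function is
\[
\begin{array}{ll}
z^{-(\nu-l+1)}&\mbox{when we perturb $c$ along $e_l$,}\\[2pt]
z^{-(k-\nu)}&\mbox{when we perturb $b$ along $e_k$,}\\[2pt]
z^{-(k-l+1)}&\mbox{when we perturb $M(K)$ along $e_ke_l^T$.}
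\end{array}
\]
All three perturbations are available through $v$, $u$ and $K$. The exponents of $z^{-1}$ fill $[1,\nu]$ and the intervals $[k_i-\nu,k_i]$ for $i\ge2$. The derivative of $\Theta$ is therefore onto.

Finally we let the system vary. At our example, each of the three linear systems has a coefficient matrix of full row rank. In each, select a nonsingular maximal square submatrix, freeze the remaining unknowns at their values above, and solve by Cramer's rule. This expresses a zero $(K,u_0,v)$ of $\Theta$ as a rational function of $(A,B,C)$, with real coefficients, that is defined at the example and takes the value above there. A suitable $n$-by-$n$ minor of the derivative of $\Theta$, and suitable entries of $b$ and $c$, are then rational functions of $(A,B,C)$ that are nonzero at the example. They are therefore defined and nonzero almost everywhere, over either field.
\end{proof}

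We can now prove the main result on feedback.

\begin{thm}[Disk placement by output feedback]\label{output}
Suppose $1\le m,p\le n$. For almost all systems $(A,B,C)$ over $\F$, the feedbacks $K$ over $\F$ have the following properties.
\begin{enumerate}
\item[{\rm(i)}] If $mp<n$, then $A+BKC$ is never a disk matrix.
\item[{\rm(ii)}] If $mp=n$, then the number of feedbacks making $A+BKC$ a disk matrix is finite, and has the same parity as $d(m,p)$. When $\F=\C$, it is at least $d(m,p)$.
\item[{\rm(iii)}] If $mp>n$, then for each $\gamma\in\F$ and all sufficiently large $\rho$, some feedback satisfies $W(A+BKC)=\gamma+\rho\D$.
\end{enumerate}
\end{thm}

\begin{proof}
Fix $B$ and $C$ of full rank, and apply Proposition \ref{count} to the $mp$-dimensional subspace of matrices $BKC$. The properties in (i) and (ii) are semi-algebraic in $(A,B,C)$, so Fubini's theorem applies, and (i) follows. In case (ii), almost all systems over either field are nondegenerate, by Theorem \ref{BB}. The degree in Proposition \ref{critical} is then almost always a finite sum of terms $\pm1$, one for each solution, which proves (ii). Part (iii) follows from Lemma \ref{wang} and Proposition \ref{high-gain}.
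\end{proof}

In particular, over either field, Wang's condition $mp>n$ is necessary and sufficient for all large disks to be attainable for almost all systems.

\section{Optimal feedback}\label{optimal-section}

We now return to the problem
\[
\val(A,B,C)~=~\min_K r(A+BKC),
\]
and call $M(K)$ an \emph{optimal matrix} when $K$ attains the minimum. Near any system with $B$ and $C$ of full rank, the minimizers are uniformly bounded, so $\val$ is continuous there. Since $r$ is convex and invariant under conjugation, a real feedback that is optimal for a real system is also optimal among complex feedbacks. We may therefore work over $\C$.

\begin{lem}\label{multiplier}
Suppose that some optimal matrix $X$ is not a disk matrix. Then there exist linearly independent vectors $g_1,\ldots,g_k\in\C^n$ with $\sum_j\|g_j\|^2=1$, and scalars $w_j\in\T$, such that the matrix $H=\sum_jw_jg_jg_j^*$ satisfies
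\[
B^*HC^*=0\quad\mbox{and}\quad\ip{H}{A}=\val(A,B,C).
\]
\end{lem}

\begin{proof}
The numerical radius is the maximum of the linear functions $\ip{wgg^*}{\cdot}$, over $w\in\T$ and unit vectors $g$, and $\ip{wgg^*}{X}=g^*\Phi(w^*X)g$. As in \cite{lo}, its subdifferential is therefore
\[
\partial r(X)=\conv\big\{wgg^*:w\in\T,\ \|g\|=1,\ \Phi(w^*X)g=r(X)g\big\}.
\]
By optimality, some $H\in\partial r(X)$ is orthogonal to every matrix $BKC$. Thus $B^*HC^*=0$ and $\ip{H}{A}=\ip{H}{X}=r(X)$.

Write $H$ as a finite sum $\sum_w wS_w$ over distinct scalars $w$. Each $S_w$ is positive semidefinite, with range in the nullspace of $r(X)I-\Phi(w^*X)$, and the traces sum to one. Since $X\notin\cA$, Lemma \ref{factor} applies to $X/r(X)$ with $P$ invertible. By (\ref{square}), these nullspaces are eigenspaces of $P^{-1}Q$ for distinct eigenvalues, so their sum is direct. Taking a spectral decomposition of each $S_w$ gives the vectors $g_j$.
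\end{proof}

The lemma has a simple consequence when $m+p>n$, the condition in Kimura's pole placement theorem \cite{kimura}. These are precisely the cases in which disk matrices were seen in \cite[Table 1]{lo}.

\begin{prop}\label{dichotomy}
Suppose that $\ran B+\ran C^*=\C^n$, and let $\Pi$ be the orthogonal projection with kernel $\ran B\cap\ran C^*$. If
\[
\val(A,B,C)>r(\Pi A\Pi),
\]
then every optimal matrix is a disk matrix.
\end{prop}

\begin{proof}
Suppose not. Write the matrix in Lemma \ref{multiplier} as $H=GUG^*$, where $G$ has the $k$ independent columns $g_j$ and $U$ is diagonal and unitary. The equation $(G^*B)^*U(G^*C^*)=0$ implies
\[
\rank(G^*B)+\rank(G^*C^*)\le k .
\]
By assumption, the ranges of $G^*B$ and $G^*C^*$ together span $\C^k$, so they intersect trivially. Hence $G^*$ vanishes on $\ran B\cap\ran C^*$, and $H=\Pi H\Pi$. We deduce
\[
\val(A,B,C)=\ip{H}{A}=\ip{H}{\Pi A\Pi}\le r(\Pi A\Pi),
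\]
a contradiction.
\end{proof}

The true threshold is lower than Kimura's.

\begin{thm}[Optimal disk matrices]\label{optimal}
Suppose $1\le m,p\le n$. If $mp\ge n$, then there is a nonempty open set of systems over $\F$ for which every optimal matrix is a disk matrix. Consequently, for systems with independent standard Gaussian entries in $\F$, an optimal matrix is a disk matrix with positive probability if and only if $mp\ge n$.
\end{thm}

\begin{proof}
When $mp<n$ the probability is zero, by Theorem \ref{output}. When $mp\ge n$, it suffices to find a real system such that, for all nearby complex systems, every optimal matrix is a disk matrix. If $m=p=n$, then any system with $B$ and $C$ invertible will do, the optimal matrix being zero. We exclude this case from now on.

Suppose first that $m+p>n$. Let $B$ have columns $e_1,\ldots,e_m$ and let $C^*$ have columns $e_{n-p+1},\ldots,e_n$, so that $e_m$ lies in both ranges. Put $A=e_ne_m^T$ if $m<n$, and $A=e_me_1^T$ otherwise. Then $\Pi A\Pi=0$, but $A$ is not of the form $BKC$, so $\val(A,B,C)>0$. For nearby systems the two ranges still span $\C^n$, and both $\Pi$ and $\val$ vary continuously. Proposition \ref{dichotomy} therefore applies throughout a neighborhood.

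Now suppose that $m+p\le n$. Let $A$ be the Jordan block $J$. For each $w\in\T$, the matrix $\Phi(w^*J)$ has simple largest eigenvalue $r(J)=\cos\frac{\pi}{n+1}$, with unit eigenvector
\[
g(w)=(s_1w,\ s_2w^2,\ \ldots,\ s_nw^n)^T,\qquad s_i=\sqrt{\tfrac{2}{n+1}}\,\sin\tfrac{i\pi}{n+1}>0 .
\]
The subgradient $H(w)=wg(w)g(w)^*$ of $r$ at $J$ has $(i,l)$ entry $s_is_lw^{1+i-l}$.

Since $\lceil n/p\rceil\le m\le n-p$, we can choose a set of $m$ indices $i\in\{p,\ldots,n\}$ that includes $n$ and all multiples of $p$ in this range. Let $B$ have the corresponding columns $e_i$, and let $C^*$ have columns $e_1,\ldots,e_p$. The entries of $B^*H(w)C^*$ are then positive multiples of powers of $w$, and the exponents that occur are exactly $1,2,\ldots,n$. The average of $H(w)$ over $\T$ is thus a subgradient orthogonal to every matrix $BKC$. Hence $\val(J,B,C)=r(J)$.

Suppose that some sequence of systems converges to $(J,B,C)$, each having an optimal matrix outside $\cA$. Apply Lemma \ref{multiplier} to each, append zero vectors so that $k=n$, and pass to a convergent subsequence. In the limit we obtain a matrix $H=\sum_{j=1}^nw_jg_jg_j^*$ with
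\[
\sum_j\|g_j\|^2=1,\qquad B^*HC^*=0,\qquad\ip{H}{J}=r(J).
\]
The last equation forces each $g_j$ to be a multiple of $g(w_j)$. Thus $H=\sum_jt_jH(w_j)$ with $\sum_jt_j=1$, and the equation $B^*HC^*=0$ becomes
\[
\sum_{j=1}^nt_jw_j^k=0\qquad(k=1,\ldots,n).
\]
For the polynomial $f(w)=\prod_j(w-w_j)$ we deduce $0=\sum_jt_jf(w_j)=f(0)$. Since $|f(0)|=1$, this is a contradiction.
\end{proof}

\section{Concluding remarks}

For $n\ge3$, disk matrices are not defined by holomorphic equations, and they are not preserved by similarity. We have seen that they nonetheless meet the classical families of pole placement theory under the same conditions on the dimensions as nilpotent matrices do. The explanation is Proposition \ref{comparison}, together with the symmetry (\ref{homogeneous}). In particular, the expectation of \cite{lo} that $mp\ge n$ parameters suffice is correct for almost all complex systems, and for almost all real systems when $mp>n$ or $d(m,p)$ is odd.

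Three questions remain. When $\F=\R$, $mp=n$ and $d(m,p)$ is even, Theorem \ref{optimal} gives disk matrices for an open set of systems, but we do not know whether they exist for almost all systems. Generic real pole placement is known to fail when $mp=n$ with $m$ and $p$ both even \cite{eg}. Secondly, we do not know in general whether the lower bounds $n!$ and $d(m,p)$ are attained on open sets of data. Finally, the existence proofs give no useful estimate for the smallest attainable radius, which is the quantity relevant to transient behavior.

\end{document}
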